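# Joint Identification of Linear Dynamics and Noise Covariance at the Minimax Rate without Stability or Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the dynamical matrix $A$ and the noise covariance $\Sigma$ of a $d$-dimensional linear system from one trajectory of length $N$. Hu and Li gave a finite-sample guarantee for this task when the system is stable, the states are bounded, and the noise is sub-Gaussian with a known base density. We replace these requirements by two conditions on the noise: it is non-Gaussian in every direction, and it is sub-Gaussian up to a random scale with $q>2$ moments. With $s=d+\log(1/\delta)$, our estimator recovers both matrices with probability $1-\delta$ to operator-norm error
$$O\Big(\sqrt{s/N}+(s/N)^{1-2/q}\log N\Big).$$
The bound is uniform over a bounded parameter set, with no condition on the spectrum of $A$ or on the initial state. It is minimax optimal except for the logarithm in the second term.

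*Keywords:* system identification, noise covariance, unstable systems, heavy tails, minimax rate

## 1. Introduction

Finite-sample identification of stable linear systems is by now well understood. Under light-tailed noise, ordinary least squares (OLS) recovers the dynamics at the optimal rate [2, 3, 4]. Under heavy tails, guarantees are available for stable systems [5] and for multiple trajectories [6].

Hu and Li [1] asked how to use the shape of the noise law to identify the dynamics and the noise covariance together. For their maximum likelihood estimator (MLE) and score-matching estimator, their main theorem states that
$$\|\hat A-A_\star\|\lesssim\sqrt{\frac{d\log(d/\delta)}{N}},\qquad \|\hat\Sigma-\Sigma_\star\|\lesssim\sqrt{\frac{d\log(dN/\delta)\log(1/\delta)}{N}}.$$
It assumes stability, bounded states, bounded parameters, sub-Gaussian noise and a known smooth base density. Their experiments use Student-t noise and systems that are not stable, so they fall outside the theorem.

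Stability is the hardest of these assumptions to remove. Finite-sample results for unstable autonomous systems require every explosive eigenvalue to have geometric multiplicity one, and their constants depend on the Jordan form [7, 8]. Without this regularity, OLS is inconsistent [8, 9, 10]. Known remedies include an asymptotic instrumental-variable method for common explosive roots [10], and closed-loop experiments with injected excitation [11].

A separate literature shows that non-Gaussian noise identifies stationary noncausal autoregressions [12, 13, 14, 15]. Those results are asymptotic, fix the dimension, and exclude roots on the unit circle. This leads to the following question:

> *Can the shape of the noise replace stability, at no cost in the finite-sample rate?*

**Contributions.** We show that it can.

1. We construct an estimator with the error bound stated in the abstract (Theorem 5). Unit roots, large Jordan blocks and repeated explosive eigenvalues are all allowed, and the noise law may be unknown and heavy-tailed. For $q>4$, both errors are $O(\sqrt{(d+\log(1/\delta))/N})$ after a burn-in nearly linear in $d$. To our knowledge, no earlier finite-sample bound with unknown covariance is uniform over all dynamics of bounded norm.
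2. We prove matching lower bounds (Proposition 6). We also show that a new estimator is needed, because the MLE is inconsistent on this class (Proposition 2).

The main technical step approximates every normalized linear function of the state by one of $N^{O(s)}$ bounded two-sided filters of the noise, up to a low-dimensional correction. The count does not depend on how fast the trajectory grows.

The guarantee is statistical: we do not have a polynomial-time algorithm for the estimator. It also excludes noise with an independent Gaussian direction, for which no such uniform guarantee exists (Proposition 7).

Section 2 gives the model and the measure of non-Gaussianity. Section 3 presents the estimator and its guarantees. The appendices contain the remaining proofs.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

**System Setting.** We observe $x_0,\dots,x_N\in\mathbb R^d$, with $N\ge5$, generated by
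$$x_{t+1}=A_\star x_t+\Sigma_\star^{1/2}w_t .$$
The $w_t$ are i.i.d. with zero mean and identity covariance. Their *base law* $\phi_\star$ need not have a density.

**Assumption 1 (Tails).** Fix $q\in(2,\infty]$ and $K\ge1$. Let $\Phi$ be the class of unit-covariance laws for which there is a random scale $\xi\ge1$, jointly distributed with $w$, such that
$$\mathbb E\big[e^{u^\top w}\mid\xi\big]\le e^{\xi^2\|u\|^2/2}\quad\text{for all }u,\qquad \|\xi\|_{L^q}\le K.$$
We assume $\phi_\star\in\Phi$.

**Assumption 2 (Hypothesis space).** For some $\Lambda\ge1$, the pair $\theta_\star=(A_\star,\Sigma_\star)$ belongs to
$$\Theta=\{(A,\Sigma):\ \|A\|\le\Lambda,\ \ \Lambda^{-1}I\preceq\Sigma\preceq\Lambda I\}.$$

**The Joint Identification Problem.** The task is to estimate both $A_\star$ and $\Sigma_\star$ in operator norm. The learner knows $\Theta$ and $\Phi$, but not $\phi_\star$.

### 2.2. Preliminaries

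**Measuring Shape.** For $\phi\in\Phi$, let $\varphi(\tau)=\mathbb Ee^{\mathrm i\tau^\top w}$. On the unit ball we have $|\varphi-1|\le1/2$, so the principal logarithm defines
$$\chi(\tau)=\log\varphi(\tau)+\tfrac12\|\tau\|^2,\qquad \Gamma(\sigma,\tau)=\chi(\sigma+\tau)-\chi(\sigma)-\chi(\tau).$$
Both vanish for Gaussian noise. A subscript $\star$ refers to $\phi_\star$.

Put $\alpha=\min(1,q-2)$. Assumption 1 bounds $\mathbb E|u^\top w|^{2+\alpha}$ uniformly over unit vectors $u$. Hölder's inequality and $|\varphi|\ge1/2$ then give, on the unit ball,
$$\nabla\chi(0)=0,\qquad\nabla^2\chi(0)=0,\qquad\|\nabla^2\chi(\tau)-\nabla^2\chi(\tau')\|\le C\|\tau-\tau'\|^\alpha. \tag{1}$$
In particular, $\|\nabla\chi(\tau)\|\le C\|\tau\|^{1+\alpha}$.

**Assumption 3 (Non-Gaussianity).** For some $\gamma>0$,
$$\gamma(\phi_\star):=\min_{\|u\|=1}\ \max_{\|\tau\|\le1/4}|u^\top\nabla\chi_\star(\tau)|\ \ge\ \gamma .$$

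Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $(q,K,\Lambda,\gamma)$. Any further dependence is shown explicitly.

**Example 1 (Sub-Gaussian laws).** The case $q=\infty$ is the sub-Gaussian assumption of [1]. Here $\gamma(\phi)=0$ exactly when $\phi$ has a *Gaussian factor*, meaning a unit vector $u$ such that $u^\top w$ is Gaussian and independent of $(I-uu^\top)w$. Indeed, $u^\top\nabla\chi$ vanishes on a ball around the origin exactly when $\varphi(\tau)=e^{-(u^\top\tau)^2/2}\varphi(\tau-uu^\top\tau)$ there. This identity extends to all $\tau$ by analyticity.

**Example 2 (Elliptical and Student-t laws).** A rotation-invariant base law with a finite $q$-th moment satisfies Assumption 1 with $\xi=\max(1,\|w\|/\sqrt d)$. Its index $\gamma(\phi)$ depends only on the one-dimensional marginal, and is positive unless the law is Gaussian.

For a Gaussian scale mixture $w=\varsigma g$, one can take $\xi=\max(1,\varsigma)$. Then neither $K$ nor $\gamma$ depends on $d$. This covers the Student-t law with any $\nu>2$ degrees of freedom, for $2<q<\nu$. For other families, such as product laws, $\gamma(\phi)$ can decrease with $d$.

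We use non-Gaussianity only through the next lemma. It is a dimension-free quantitative relative of the Darmois–Skitovich theorem and its matrix version [16].

**Lemma 1 (Rigidity).** Let Assumptions 1 and 3 hold, and let $\phi\in\Phi$. Suppose $D\in\mathbb R^{d\times d}$ satisfies $\|D\|\le1$ and
$$|\Gamma_\star(\sigma,D^\top\tau)-\Gamma(D\sigma,\tau)|\le\rho\qquad\text{whenever }\|\sigma\|,\|\tau\|\le\tfrac12. \tag{2}$$

(a) For each $c_0\in(0,1/2]$, every singular value $\lambda\ge c_0$ of $D$ satisfies $1-\lambda^2\le C(c_0)\rho$.

(b) There is a constant $c_1>0$ such that $\|D\|\le c_1$ implies $\|D\|\le C\rho$.

*Proof.* See Appendix A. ∎

## 3. Joint Identification

We first explain why likelihood fails without stability. We then define the estimator, establish its two key properties, and derive its sample complexity.

### 3.1. The MLE and Its Limitations

The following argument uses the backward representation of explosive systems from [9, 10].

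**Proposition 2 (Inconsistency of the MLE).** Let $d\ge2$. Suppose the base law has a known density with $e^{-b(1+\|w\|^2)}\le\phi_\star(w)\le e^b$ for some $b$, as the Student-t law does. Take $A_\star=\lambda I$, $\Sigma_\star=I$ and $\Lambda=\lambda^2$, with $\lambda$ large enough. With probability tending to one, every maximizer of the likelihood over $\Theta$ satisfies $\|\hat\Sigma-\Sigma_\star\|>1/2$.

*Proof.* Let $\Pi$ be the projection onto the span of $x_N$. Consider $A=\lambda\Pi$ and $\Sigma=\Pi+\lambda^{-2}\Pi^\perp$. Running the recursion backward from $\Pi^\perp x_N=0$ gives
$$\Sigma^{-1/2}(x_{t+1}-Ax_t)=\Pi w_t-\sum_{j=t+1}^{N-1}\lambda^{t+1-j}\,\Pi^\perp w_j .$$
For $\lambda\ge2$, the squared norms of these residuals sum to at most $4\sum_t\|w_t\|^2$. This is at most $8dN$ with probability tending to one. The average log-likelihood of $(A,\Sigma)$ is then at least $(d-1)\log\lambda-b(1+8d)$. Any candidate with $\Sigma\succeq I/2$ has average log-likelihood at most $b+\frac d2\log2$, which is smaller for large $\lambda$. ∎

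Thus a linear function of the state, chosen after seeing the data, can contain present and future noise. Our estimator allows for this. It first regresses the state on the residuals, and only then tests for independence.

### 3.2. The Residual Independence Estimator (RIE)

Fix $\delta\in(0,1)$ and set
$$s=d+\log(1/\delta),\qquad n=\lfloor N/5\rfloor,\qquad k=\lceil8s\rceil .$$
For $\theta=(A,\Sigma)$, let $r_t=\Sigma^{-1/2}(x_{t+1}-Ax_t)$. Group these residuals into blocks
$$\mathbf r_i=(r_{5i},\dots,r_{5i+4})\in\mathbb R^{5d},\qquad 0\le i<n.$$
At $\theta_\star$ they are the noise blocks $\mathbf w_i$. Let $\boldsymbol\varphi$ be the characteristic function of five independent draws from $\phi$.

For a set $T$ of discarded blocks, write $\langle y\rangle_T=\frac1n\sum_{i\notin T}y_i$. For $z\in\mathbb R^n$, write $\|z\|_n=\|z\|/\sqrt n$. Let $\mathcal Z(\theta,T)$ be the space of sequences
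$$z_i=(a^\top\mathbf r_i+v^\top x_{5i})\,\mathbf 1\{i\notin T\}\qquad\text{that satisfy}\qquad\sum_iz_i\mathbf r_i=0, \tag{3}$$
where $a\in\mathbb R^{5d}$ and $v\in\mathbb R^d$. Given a tuning constant $\eta\in(0,1)$, define
$$\begin{aligned}\ell(\theta,\phi,T)={}&\big\|\langle\mathbf r\mathbf r^\top\rangle_T-I\big\|+\sup_{\|\tau\|\le1}\big|\langle e^{\mathrm i\tau^\top\mathbf r}\rangle_T-\boldsymbol\varphi(\tau)\big|\\&+\sup_{\substack{\|\tau\|\le1\\ z\in\mathcal Z(\theta,T),\ \|z\|_n\le1}}\Big\{\big|\big\langle(e^{\mathrm i\tau^\top\mathbf r}-\boldsymbol\varphi(\tau))(e^{\mathrm iz}-1)\big\rangle_T\big|-\eta\|z\|_n^2\Big\}.\end{aligned}$$
All three terms are nonnegative. The first two test the law of the residuals. The third tests their independence from the regressed state.

> **(RIE)** Let $(\hat A,\hat\Sigma)$ be any point of $\Theta$ that minimizes, to within $1/N$,
> $$\hat{\mathcal L}(\theta)=\inf_{\phi\in\Phi}\ \min_{|T|\le k}\ \max_{|T'|\le k}\ \ell(\theta,\phi,T\cup T').$$

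Several ingredients have precedents. Minimizing nonlinear dependence of residuals appears in [14], and with characteristic functions in [15]. The negative quadratic term follows offset processes [17]. The min–max trimming is a form of resilience [18].

To state the two properties of this loss, put
$$\tilde A=\Sigma_\star^{-1/2}A_\star\Sigma_\star^{1/2},\qquad\kappa^2=(s/n)^{1-2/q}\log N.$$
Split $a\in\mathbb R^{5d}$ into sub-blocks $a_1,\dots,a_5\in\mathbb R^d$. We say that $T$ has *property* $\mathrm R(\beta)$ if every pair $(a,v)$ that defines an element $z\in\mathcal Z(\theta_\star,T)$ through (3) satisfies
$$\|a_j-\tilde A^\top a_{j+1}\|\le\beta\|z\|_n,\qquad j=1,\dots,4 .$$

**Lemma 3 (The true parameter has small loss).** Let Assumptions 1 and 2 hold. There are constants $c_\eta,C_\eta>0$ such that, if $\kappa\le c_\eta$, the following holds with probability at least $1-\delta$. There is a set $T_\star$ with $|T_\star|\le k$ such that, for every initial state and every $T\supseteq T_\star$ with $|T|\le2k$,
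$$\ell(\theta_\star,\phi_\star,T)\le C_\eta\big(\sqrt{s/n}+\kappa^2\big),$$
and $T$ has property $\mathrm R(C\kappa)$.

**Lemma 4 (Small loss forces small error).** Under Assumptions 1–3, there is a constant $\eta_0>0$ for which the following deterministic statement holds. Let $\eta\le\eta_0$, $\varepsilon\le\eta^2$, $\theta=(A,\Sigma)\in\Theta$ and $\phi\in\Phi$. Suppose $T$ has property $\mathrm R(\sqrt\varepsilon)$, and both $\ell(\theta_\star,\phi_\star,T)$ and $\ell(\theta,\phi,T)$ are at most $\varepsilon$. Then
$$\|A-A_\star\|+\|\Sigma-\Sigma_\star\|\le C\varepsilon/\eta .$$

Both lemmas are proved in Appendix B.

### 3.3. Single-trajectory Sample Complexity

**Theorem 5 (Sample complexity).** Let Assumptions 1–3 hold, and fix $\eta\le\eta_0(q,K,\Lambda,\gamma)$. For all $d\ge1$, $N\ge5$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the RIE satisfies
$$\|\hat A-A_\star\|+\|\hat\Sigma-\Sigma_\star\|\le C_\eta\left[\sqrt{\frac{d+\log(1/\delta)}N}+\Big(\frac{d+\log(1/\delta)}N\Big)^{1-2/q}\log N\right].$$
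The constant depends only on $(q,K,\Lambda,\gamma,\eta)$. The bound holds simultaneously for all initial states.

*Proof.* Let $\varepsilon=C'_\eta(\sqrt{s/n}+\kappa^2)$ with $C'_\eta$ large enough. If $\kappa>c_\eta$ or $\varepsilon>\eta^2$, the claim follows from the boundedness of $\Theta$.

Otherwise, work on the event of Lemma 3, where $\hat{\mathcal L}(\theta_\star)\le\varepsilon-2/N$. By the definition of $\hat\theta=(\hat A,\hat\Sigma)$, there are $\phi\in\Phi$ and $|\hat T|\le k$ such that $\ell(\hat\theta,\phi,\hat T\cup T')\le\varepsilon$ for all $|T'|\le k$. The set $T=\hat T\cup T_\star$ therefore satisfies all the hypotheses of Lemma 4, which gives the bound. ∎

For $q>4$, the first term dominates once $N\ge s(\log N)^{2q/(q-4)}$. For sub-Gaussian noise this reads $N\ge s\log^2N$. In that range, both numerators $d\log(d/\delta)$ and $d\log(dN/\delta)\log(1/\delta)$ of [1] are replaced by $d+\log(1/\delta)$.

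Since the initial state may depend on the noise, the theorem also covers stationary noncausal solutions of the recursion.

### 3.4. Lower Bounds

**Proposition 6 (Optimality).** Let $K\ge3$, $\Lambda\ge2$, $\delta\le1/8$ and $N\ge Cs$, and let $\gamma$ be at most a small absolute constant. For every estimator and each inequality below, there is an instance satisfying Assumptions 1–3, with $x_0=0$, on which that inequality holds with probability at least $\delta$:
$$\|\hat A-A_\star\|\ge c\sqrt{s/N},\qquad\|\hat\Sigma-\Sigma_\star\|\ge c\big(\sqrt{s/N}+(s/N)^{1-2/q}\big).$$

The exponent $1-2/q$ is familiar from heavy-tailed covariance estimation with independent samples [19].

For completeness, we also record why a non-Gaussianity assumption is needed. The reason is the classical ambiguity between a Gaussian autoregressive root and its reciprocal.

**Proposition 7 (Gaussian factors).** Let $d\ge2$ and $\Lambda\ge4$, and let $\phi_\star$ be a known law with a Gaussian factor. For every $N$ and every estimator, there are $\theta_\star\in\Theta$ and a deterministic $x_0$ such that $\mathbb P(\|\hat A-A_\star\|\ge3/4)\ge1/3$.

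Both propositions are proved in Appendix C.

## 4. Conclusion

With non-Gaussian noise, the dynamics and the noise covariance can be identified jointly from one trajectory, whatever the spectrum of the system. The rate is minimax optimal for $q>4$ after a near-linear burn-in, and optimal up to one logarithm for every $q>2$. It remains open whether a polynomial-time estimator achieves this rate. It is also open whether knowing the base law restores the rate $\sqrt{s/N}$ when $q\le4$.

---

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Transposition never includes complex conjugation. We write $\Pi_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. Standard tools are collected in Appendix D.

## Appendix A. Proof of Lemma 1

We may assume $\rho>0$. Write $g=\nabla\chi_\star$ and $\mathcal H=\nabla^2\chi_\star$.

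**Part (a).** Let $E=D^\top D$. By (2), $\Gamma_\star(\sigma,E\tau)$ is within $\rho$ of $\Gamma(D\sigma,D\tau)$, which is symmetric in $(\sigma,\tau)$. Hence
$$|\Gamma_\star(\sigma,E\tau)-\Gamma_\star(E\sigma,\tau)|\le2\rho .$$
Assume $\lambda<1$, and let $p\ge1$ be the least integer with $\mu:=\lambda^{2p}\le1/2$. Then $\mu\ge c_0^2$ and $p\le2/(1-\lambda^2)$. Put $F=E^p$. By telescoping, the function
$$R(\sigma,\tau)=\Gamma_\star(\sigma,F\tau)-\Gamma_\star(F\sigma,\tau)$$
satisfies $|R|\le2p\rho$ for $\|\sigma\|,\|\tau\|\le1/2$.

Let $h=(2p\rho)^{1/(2+\alpha)}$. It suffices to prove $h\ge c(c_0)$, since then $1-\lambda^2\le2/p\le C(c_0)\rho$. So assume $h\le1/4$.

Approximate $\nabla_\sigma R$ and $\nabla_\tau\nabla_\sigma R$ at $(0,\tau)$ by difference quotients of step $h$. By (1), for $\|\tau\|\le1/4$ this gives
$$\|g(F\tau)-Fg(\tau)\|\le Ch^\alpha,\qquad\|\mathcal H(F\tau)F-F\mathcal H(\tau)\|\le Ch^\alpha. \tag{4}$$
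The matrix $F\mathcal H(F\tau)F$ is symmetric, so the second bound implies
$$\|F^2\mathcal H(\tau)-\mathcal H(\tau)F^2\|\le Ch^\alpha .$$
Let $u$ be a unit vector with $Fu=\mu u$, and set $g_u=u^\top g$, so that $\nabla g_u=\mathcal Hu$. Apply the last bound to $u$ and use $F+\mu I\succeq\mu I$ to get
$$\|(F-\mu I)\nabla g_u(\tau)\|\le Ch^\alpha/\mu .$$
Integrating along the segment from $\mu\tau$ to $F\tau$ gives $|g_u(F\tau)-g_u(\mu\tau)|\le Ch^\alpha/\mu$. Together with the first bound in (4), this yields
$$|g_u(\mu\tau)-\mu g_u(\tau)|\le Ch^\alpha/\mu .$$
Iterate $j$ times and use $|g_u(\mu^j\tau)|\le C\mu^{j(1+\alpha)}$. We obtain
$$\gamma\le\max_{\|\tau\|\le1/4}|g_u(\tau)|\le C2^{-\alpha j}+Ch^\alpha c_0^{-2j-2}.$$
Choose $j$ so that the first term is at most $\gamma/2$. Then $h\ge c(c_0)$.

**Part (b).** Take unit vectors $u,u'$ with $D^\top u'=\|D\|u$. Take $\|\sigma\|\le1/4$ with $|u^\top g(\sigma)|\ge\gamma$. For $0<t\le1/2$, Taylor's formula and (1) give
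$$|\Gamma_\star(\sigma,tD^\top u')|\ge t\gamma\|D\|-C\|D\|^2,\qquad|\Gamma(D\sigma,tu')|\le Ct^{1+\alpha}\|D\|+C\|D\|^2 .$$
Fix $t$ with $Ct^\alpha\le\gamma/2$. Then (2) gives $\frac12t\gamma\|D\|\le\rho+C\|D\|^2$, which proves the claim for small $c_1$. ∎

## Appendix B. Sample Complexity Analysis

### B.1. Proof of Lemma 3

Put $m=n\kappa^2$. Then $s\log N\le m\le c_\eta^2n$, and we take $c_\eta$ as small as needed.

**Step 1: Truncation.** Let $\xi_i$ be the largest of the five scales in block $i$. Set
$$\bar\xi=K(5n/s)^{1/q},\qquad T_\star=\{i:\xi_i>\bar\xi\}.$$
Note that $\bar\xi^2s\log N\le Cm$. Each block belongs to $T_\star$ with probability at most $s/n$. By Chernoff's bound, $|T_\star|\le k$ except with probability $e^{-8s}$.

Symmetrization, contraction and the bounded differences inequality give, except with probability $e^{-8s}$,
$$\sup_{\|\tau\|\le1}\Big|\frac1n\sum_ie^{\mathrm i\tau^\top\mathbf w_i}-\boldsymbol\varphi_\star(\tau)\Big|\le C\sqrt{s/n}.$$
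Discarding $2k$ blocks changes the average by at most $2k/n$. This bounds the second term of $\ell$.

From now on, condition on $T_\star$, with $|T_\star|\le k$, and on the values $(\mathbf w_i)_{i\in T_\star}$. An object is called *fixed* if it depends only on this information. The remaining pairs $(\mathbf w_i,\xi_i)$ are i.i.d., with $\xi_i\le\bar\xi$ and $\mathbb E\xi_i^2\le C$. Given the scales, the vectors $\mathbf w_i/\xi_i$ are independent and 1-sub-Gaussian. Let $\tilde{\mathbf w}_i=\mathbf w_i\mathbf 1\{i\notin T_\star\}$, and let $\tilde{\mathbf w}$ be the concatenation of these blocks.

Call a bound *likely* if, for any prescribed $C'$, its constants can be chosen so that it fails with probability at most $N^{-C's}$. We use at most $N^{Cs}$ likely bounds. They therefore hold together except with probability $e^{-8s}$.

For fixed weights $\beta_i\ge0$, Bernstein's inequality makes the bound
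$$\sum_{i\notin T_\star}\beta_i\xi_i^2\le C\Big(\sum_i\beta_i+m\max_i\beta_i\Big)$$
likely. Combine it with Lemma 8, applied conditionally on the scales. For a fixed matrix $L$ with block columns $L_{(i)}$, and a fixed block-circulant matrix $W$ with zero diagonal blocks, the following bounds are likely:
$$\|L\tilde{\mathbf w}\|^2\le C\big(\|L\|_F^2+m\|L\|^2+m\max_i\|L_{(i)}\|_F^2\big), \tag{5}$$
$$|\tilde{\mathbf w}^\top W\tilde{\mathbf w}|\le C\big(\sqrt m\,\|W\|_F+m\|W\|\big). \tag{6}$$
For (6) we used that, with indices outside $T_\star$,
$$\sum_{i,j}\xi_i^2\xi_j^2\|W_{ij}\|_F^2\le\bar\xi^2\,\frac{\|W\|_F^2}{n}\sum_i\xi_i^2\le C\bar\xi^2\|W\|_F^2 .$$

**Step 2: The covariance term.** Let $S=\frac1n\sum_i\tilde{\mathbf w}_i\tilde{\mathbf w}_i^\top$. By Hölder's inequality, the truncation bias satisfies $\|\mathbb ES-I\|\le C(s/n)^{1-2/q}$.

For a unit vector $p$ and $i\notin T_\star$, the variable $(p^\top\mathbf w_i)^2$ satisfies Bernstein's moment condition with scale $C\bar\xi^2$ and variance factor $C\,\mathbb E\xi_i^4$. The variance factor is at most $C$ if $q\ge4$, and at most $C\bar\xi^{4-q}$ otherwise. Bernstein's inequality on a $1/4$-net of the sphere gives, except with probability $e^{-8s}$,
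$$\|S-I\|\le C\big(\sqrt{s/n}+(s/n)^{1-2/q}\big).$$
In particular, $I/2\preceq S\preceq2I$ and $\|\tilde{\mathbf w}\|\le n$.

By (5) on the same net, $\|\sum_{i\in T}\tilde{\mathbf w}_i\tilde{\mathbf w}_i^\top\|\le Cm$ for every $|T|\le2k$. This bounds the first term of $\ell$.

**Step 3: A finite family of filters.** The vectors $\tilde x_i=\Sigma_\star^{-1/2}x_{5i}$ satisfy
$$\tilde x_{i+1}=\tilde A^5\tilde x_i+B\mathbf w_i,\qquad B=[\tilde A^4,\tilde A^3,\tilde A^2,\tilde A,I].$$
Let $T\supseteq T_\star$ with $|T|\le2k$. Consider any sequence
$$y_i=(a^\top\mathbf w_i+v^\top\tilde x_i)\mathbf 1\{i\notin T\},\qquad\|y\|_n\le1 .$$
We use the unitary Fourier transform $\mathcal Fy(\omega)=n^{-1/2}\sum_i\omega^{-i}y_i$ over the $n$-th roots of unity. The recursion gives
$$(\omega I-\tilde A^5)\,\mathcal F\tilde x(\omega)=B\,\mathcal F\mathbf w(\omega)+\omega n^{-1/2}(\tilde x_0-\tilde x_n).$$
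Let $\Omega$ be the set of roots of unity that are not eigenvalues of $\tilde A^5$. It omits at most $d$ of them. For $\omega\in\Omega$,
$$\mathcal Fy(\omega)=H(\omega)^\top\mathcal F\tilde{\mathbf w}(\omega)+R(\omega),$$
where
$$H(\omega)^\top=a^\top+v^\top(\omega I-\tilde A^5)^{-1}B,$$
$$R(\omega)=H(\omega)^\top\mathcal F(\mathbf w-\tilde{\mathbf w})(\omega)+\frac{\omega\,\pi(\omega)}{\det(\omega I-\tilde A^5)}-\mathcal Fo(\omega).$$
Here $\pi$ is a real polynomial of degree less than $d$, which accounts for $\tilde x_0-\tilde x_n$. The real sequence $o$ is supported on $T$ and consists of the discarded values.

Treat $\vartheta=(a,v,\pi,o)\in\mathbb R^{7d+|T|}$ as a free parameter. For each $T$, both $H$ and $R$ are fixed linear functions of $\vartheta$. The initial state enters only through $\vartheta$.

We now clip the filter. Set $\mu(\omega)=\min\{1,(\kappa\|H(\omega)\|)^{-1}\}$ on $\Omega$, and $\mu=0$ elsewhere. Define:

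- the real circulant map $(L\tilde{\mathbf w})_i=\sum_{j\in\mathbb Z_n}h_j^\top\tilde{\mathbf w}_{i-j}$ with transfer function $\mu H$;
- the real sequence $u$ with Fourier transform $\mu R$;
- the set $J=\{\omega:\mu(\omega)<1\}$.

Then $\|L\|\le1/\kappa$ and $\mathcal F(L\tilde{\mathbf w}+u)=\mu\,\mathcal Fy$. Consequently,
$$\|L\tilde{\mathbf w}+u\|\le\sqrt n,\qquad\|u\|\le n^2,\qquad\mathcal F(y-L\tilde{\mathbf w}-u)\text{ is supported on }J. \tag{7}$$

Next we discretize the triples $(L,u,J)$ with $\|u\|\le n^2$. The real and imaginary parts of the coordinates of $\mu H$ and $\mu R$ lie in $[-n^2,n^2]$. On $\Omega$, each has the form $l(\vartheta)$ or $l(\vartheta)/(\kappa\|H(\omega)\|)$, with $l$ linear. Its position relative to a real number $b$ is determined by the signs of
$$\kappa^2\|H(\omega)\|^2-1,\qquad l,\qquad l-b,\qquad l^2-b^2\kappa^2\|H(\omega)\|^2 .$$
These are polynomials of degree at most two in $\vartheta$. Let $b$ range over a grid of mesh $n^{-5}$ in $[-n^2,n^2]$. This gives at most $Cn^9$ polynomials.

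By Lemma 10 and a count of the sets $T$, there are at most $N^{Cs}$ sign patterns in total. Fix one representative triple for each pattern that occurs. A triple and its representative have the same $J$. Their maps $L$ differ by at most $n^{-4}$ in norm, and so do their sequences $u$.

From here on, $(L,u,J)$ denotes the representative. We first show that $\|L\|_F$ is small. Every diagonal block of $L^\top L$ equals $\sum_jh_jh_j^\top$. Since $I/2\preceq S\preceq2I$, these blocks contribute between $\frac12\|L\|_F^2$ and $2\|L\|_F^2$ to $\|L\tilde{\mathbf w}\|^2$. By (6), the other blocks contribute at most $C(\sqrt n\|L\|_F+n)$ in absolute value.

The bound $(u^\top L\tilde{\mathbf w})^2\le Cn\|u\|^2$ is also likely, because $\tilde{\mathbf w}$ is $\bar\xi$-sub-Gaussian. Projecting orthogonally to $u$ gives
$$\|L\tilde{\mathbf w}+u\|^2\ge\tfrac14\|L\|_F^2-Cn .$$
Comparing with (7), the representative of $y$ satisfies
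$$\|L\|_F^2\le Cn,\qquad|J|\le d+\kappa^2\|L\|_F^2\le Cm. \tag{8}$$
Keep only the fixed subfamily of representatives satisfying (8). For these, $\|L\tilde{\mathbf w}\|_n\le C$.

Let $\mathcal S$ be spanned by $u$ and the real sequences with Fourier support in $J$. We have shown that
$$y=L\tilde{\mathbf w}+y_{\mathcal S}+e,\qquad y_{\mathcal S}\in\mathcal S,\quad\|y_{\mathcal S}\|_n\le C,\quad\|e\|\le1,\quad\dim\mathcal S\le Cm, \tag{9}$$
where $(L,\mathcal S)$ belongs to a fixed family of size at most $N^{Cs}$.

**Step 4: Linear tests.** Write $L=L^0+L^{\rm off}$, where $(L^0\tilde{\mathbf w})_i=h_0^\top\tilde{\mathbf w}_i$. We use two kinds of test sequences $f$, both zero on $T_\star$:

- *linear:* $f_i=p^\top\mathbf w_i$, with $p$ in a $1/2$-net of the unit sphere;
- *trigonometric:* the real or imaginary part of $e^{\mathrm i\tau^\top\mathbf w_i}-\mathbb Ee^{\mathrm i\tau^\top\mathbf w_i}$, with $\tau$ in an $n^{-2}$-net of the unit ball.

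There are at most $N^{Cd}$ such sequences, and each has $\|f\|_n\le C$. The bounds
$$|f^\top L^{\rm off}\tilde{\mathbf w}|\le Cn\kappa,\qquad\|\Pi_{\mathcal S}f\|\le C\sqrt m$$
are likely. For linear $f$, they follow from (6) and (5). For trigonometric $f$, apply Lemma 8 to the independent, centered, $C$-sub-Gaussian vectors $(f_i,\tilde{\mathbf w}_i/\bar\xi)$, without conditioning on the scales. By (9),
$$|f^\top y-f^\top L^0\tilde{\mathbf w}|\le Cn\kappa .$$

Now suppose $y\in\mathcal Z(\theta_\star,T)$. Then $f^\top y=0$ for every linear $f$, so $\|Sh_0\|\le C\kappa$. It follows that
$$\|h_0\|\le C\kappa,\qquad|f^\top y|\le Cn\kappa\quad\text{for every trigonometric }f. \tag{10}$$

For $b\in\ker B$, we have $b^\top H(\omega)=b^\top a$ at every $\omega\in\Omega$. Average the clipped transfer function over all frequencies. This gives
$$|b^\top h_0-\bar\mu\,b^\top a|\le n^{-4}\|b\|,$$
where the average $\bar\mu$ of $\mu$ is at least $1-|J|/n\ge1/2$. Hence $|b^\top a|\le C\kappa\|b\|$.

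Choose $b$ with sub-blocks $b_j=p$ and $b_{j+1}=-\tilde Ap$, and zeros elsewhere, for an arbitrary unit $p\in\mathbb R^d$. We obtain $\|a_j-\tilde A^\top a_{j+1}\|\le C\kappa$. Rescaling $(a,v)$ proves property $\mathrm R(C\kappa)$, including the case $z=0$.

**Step 5: The independence term.** Let $z\in\mathcal Z(\theta_\star,T)$ with $\zeta=\|z\|_n\in(0,1]$, and apply (9) to $y=z/\zeta$. Write
$$e^{\mathrm iz}-1=\mathrm iz+G(z),\qquad|G'(z)|\le\min(|z|,2).$$
The linear part is controlled by (10). We handle $G$ by decoupling.

Let $M\le n$ be an integer. For each representative $L$, partition the block indices into classes $I_1,\dots,I_M$. Write $L^{\rm off}=L^{\rm in}+L^{\rm out}$, where $L^{\rm in}$ keeps the entries whose two indices lie in the same class. By averaging over uniformly random assignments, we can fix a partition with $\|L^{\rm in}\|_F^2\le Cn/M$.

Let $\mathcal S'$ be spanned by the top $\lceil m\rceil$ left singular vectors of $L^{\rm in}$. The matrix $(I-\Pi_{\mathcal S'})L^{\rm in}$ has squared operator norm at most $Cn/(Mm)$. Its block columns have Frobenius norm at most $C$. By (5),
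$$\|(I-\Pi_{\mathcal S'})L^{\rm in}\tilde{\mathbf w}\|^2\le C(n/M+m).$$
Define
$$z^\circ=\zeta\big(L^{\rm out}\tilde{\mathbf w}+\Pi_{\mathcal S'}L^{\rm in}\tilde{\mathbf w}+y_{\mathcal S}\big).$$
By (9) and (10), $\|z-z^\circ\|_n\le C\zeta(M^{-1/2}+\kappa)$, and hence $\|z^\circ\|_n\le C\zeta$. For trigonometric $f$, the Cauchy–Schwarz inequality gives
$$\frac1n\Big|\sum_if_i\big(G(z_i)-G(z_i^\circ)\big)\Big|\le C\zeta^2(M^{-1/2}+\kappa). \tag{11}$$

Now condition on the noise outside one class $I_j$. The restriction of $L^{\rm out}\tilde{\mathbf w}$ to $I_j$ is then determined. So the restriction $z^\circ_{I_j}$ lies in a determined subspace of dimension at most $Cm$. The variables $(f_i)_{i\in I_j}$ remain independent, centered and bounded.

Apply Lemma 9 at all dyadic radii between $1$ and $2n$. This gives the likely bound
$$\Big|\sum_{i\in I_j}f_iG(z_i^\circ)\Big|\le C\sqrt m\,\big(1+\|z^\circ_{I_j}\|\big).$$
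Sum over $j$ and add (10) and (11):
$$\frac1n\Big|\sum_if_i(e^{\mathrm iz_i}-1)\Big|\le C\big(\zeta^2M^{-1/2}+\sqrt M\kappa\zeta+M\kappa^2\big).$$
The constant does not depend on $M$. Taking $M=\lceil C/\eta^2\rceil$ with $C$ large bounds the right side by $\frac\eta2\zeta^2+C_\eta\kappa^2$.

Indices in $T$ contribute nothing, because $z_i=0$ there. Passing from the net to all $\tau$, and centering at $\boldsymbol\varphi_\star(\tau)$ instead of the truncated mean, costs $O(s/n)$. Adding the real and imaginary parts bounds the third term of $\ell$ by $C_\eta\kappa^2$.

The total failure probability is at most $4e^{-8s}\le\delta$. ∎

### B.2. Proof of Lemma 4

We drop the subscript $T$. No constant in this proof depends on $\eta$.

**Step 1: Two regressions.** Let
$$S_w=\langle\mathbf w\mathbf w^\top\rangle,\qquad S_r=\langle\mathbf r\mathbf r^\top\rangle,\qquad S_{rw}=\langle\mathbf r\mathbf w^\top\rangle,\qquad D=S_r^{-1/2}S_{rw}S_w^{-1/2}.$$
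Then $\|D\|\le1$. Since $S_w$ and $S_r$ are within $\varepsilon$ of $I$,
$$S_{rw}S_w^{-1}=D+O(\varepsilon),\qquad S_{rw}^\top S_r^{-1}=D^\top+O(\varepsilon).$$
Define the regression residuals, set to zero on $T$, by
$$\mathbf z_i=\mathbf r_i-S_{rw}S_w^{-1}\mathbf w_i,\qquad\mathbf z_i'=\mathbf w_i-S_{rw}^\top S_r^{-1}\mathbf r_i .$$
Each of $\mathbf r_i$ and $\mathbf w_i$ is a linear function of the other and of $x_{5i}$. Hence $\tau^\top\mathbf z\in\mathcal Z(\theta_\star,T)$ and $\tau^\top\mathbf z'\in\mathcal Z(\theta,T)$ for every $\tau$.

Split $D$ into $d\times d$ blocks $D_{jl}$, $1\le j,l\le5$, and put $\zeta_j^2=1-\sigma_{\min}(D_{jj})^2$. We have $\langle\mathbf z\mathbf z^\top\rangle=I-DD^\top+O(\varepsilon)$ and $\langle\mathbf z'\mathbf z'^\top\rangle=I-D^\top D+O(\varepsilon)$. So for $\|\tau\|\le1$ supported on sub-block $j$,
$$\|\tau^\top\mathbf z\|_n^2\le\|\tau\|^2(\zeta_j^2+C\varepsilon),\qquad\|\tau^\top\mathbf z'\|_n^2\le\|\tau\|^2(\zeta_j^2+C\varepsilon). \tag{12}$$

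**Step 2: Every block of $D$ satisfies (2).** Let $\tau$ and $\sigma$ have norm at most $1/2$ and be supported on sub-blocks $j$ and $l$, respectively. We compute
$$\Psi(\sigma,\tau)=\big\langle e^{\mathrm i\sigma^\top\mathbf w+\mathrm i\tau^\top\mathbf r}\big\rangle$$
in two ways.

Put $z=\tau^\top\mathbf z$. By (12), $\|z\|_n\le1$. Step 1 gives $\Psi=\langle e^{\mathrm i(\sigma+D^\top\tau)^\top\mathbf w}e^{\mathrm iz}\rangle+O(\varepsilon)$. The bound on $\ell(\theta_\star,\phi_\star,T)$ then yields
$$\Psi(\sigma,\tau)=\boldsymbol\varphi_\star(\sigma+D^\top\tau)\big(1+\langle e^{\mathrm iz}-1\rangle\big)+O(\varepsilon+\eta\zeta_j^2).$$
At $\sigma=0$, the left side is $\boldsymbol\varphi(\tau)+O(\varepsilon)$. This determines the factor in parentheses, since all characteristic functions here have modulus at least $1/2$. Therefore
$$\Psi(\sigma,\tau)=\frac{\boldsymbol\varphi_\star(\sigma+D^\top\tau)\,\boldsymbol\varphi(\tau)}{\boldsymbol\varphi_\star(D^\top\tau)}+O(\varepsilon+\eta\zeta_j^2).$$
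Exchanging the roles of the two parameters gives
$$\Psi(\sigma,\tau)=\frac{\boldsymbol\varphi(\tau+D\sigma)\,\boldsymbol\varphi_\star(\sigma)}{\boldsymbol\varphi(D\sigma)}+O(\varepsilon+\eta\zeta_l^2).$$

Divide both expressions by $\boldsymbol\varphi_\star(\sigma)\boldsymbol\varphi(\tau)e^{-\tau^\top D\sigma}$, and identify $\sigma,\tau$ with their nonzero sub-blocks. The product form of $\boldsymbol\varphi_\star$ and $\boldsymbol\varphi$ turns the two main terms into
$$\exp\Gamma_\star(\sigma,D_{jl}^\top\tau)\qquad\text{and}\qquad\exp\Gamma(D_{jl}\sigma,\tau).$$
The exponents have bounded real parts and imaginary parts in $[-\pi/2,\pi/2]$. The exponential is bi-Lipschitz on this region. Hence
$$D_{jl}\text{ satisfies (2) with }\rho=C(\varepsilon+\eta\zeta_j^2+\eta\zeta_l^2). \tag{13}$$

**Step 3: Neighboring blocks are linked by $\tilde A$.** Put
$$P=\Sigma^{-1/2}\Sigma_\star^{1/2},\qquad Q=\Sigma^{-1/2}(A_\star-A)\Sigma_\star^{1/2}.$$
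Then $r_t=Pw_t+Q\Sigma_\star^{-1/2}x_t$. Assumption 2 gives $\sigma_{\min}(P)\ge1/\Lambda$ and $\|\tilde A\|\le\Lambda^2$.

We can write $\mathbf r_i=U\mathbf w_i+Vx_{5i}$, where $U$ is block lower triangular with $U_{jj}=P$ and $U_{21}=Q$. The sequence $\tau^\top\mathbf z$ has the form (3), at $\theta_\star$, with $a^\top=\tau^\top(U-S_{rw}S_w^{-1})$. Property $\mathrm R(\sqrt\varepsilon)$ and (12) give, for $l\le4$,
$$\big\|(D-U)_{jl}-(D-U)_{j,l+1}\tilde A\big\|\le C(\varepsilon+\sqrt\varepsilon\,\zeta_j)\le C(\varepsilon/\eta+\eta\zeta_j^2). \tag{14}$$

**Step 4: Localization.** Since $\varepsilon\le\eta^2$ and $\zeta_j\le1$, the errors in (13) and (14) are $O(\eta)$. Fix $j\le3$, and put $c_0=1/(4\Lambda^3)$.

Let $\lambda=\|D_{j,j+1}\|$, with left singular vector $u$. Because $\|D\|\le1$, we have $\|u^\top D_{j,j+2}\|^2\le1-\lambda^2$. So (14) with $l=j+1$ gives
$$\lambda\le\Lambda^2\sqrt{1-\lambda^2}+C\eta .$$
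If $\lambda\ge c_0$, Lemma 1(a) gives $1-\lambda^2\le C\eta$, and hence $\lambda\le C\sqrt\eta$. This is impossible for small $\eta_0$. Thus $\|D_{j,j+1}\|<c_0$, and (14) with $l=j$ gives
$$\sigma_{\min}(D_{jj})\ge\Lambda^{-1}-\Lambda^2c_0-C\eta\ge c_0 .$$

**Step 5: The rate.** Lemma 1(a) now applies to the smallest singular value of $D_{jj}$. It gives $\zeta_j^2\le C(\varepsilon+\eta\zeta_j^2)$. For small $\eta_0$, we conclude that
$$\zeta_j^2\le C\varepsilon,\qquad j=1,2,3 .$$
For distinct $j,l\le3$, the bound $\|D\|\le1$ implies $\|D_{jl}\|\le\zeta_j\le c_1$. Lemma 1(b) and (13) improve this to $\|D_{jl}\|\le C\varepsilon$.

Apply (14) with $(j,l)=(1,1)$, $(2,1)$ and $(2,2)$:
$$P=D_{11}-D_{12}\tilde A+O(\varepsilon/\eta),\qquad Q=D_{21}-D_{23}\tilde A^2+O(\varepsilon/\eta).$$
Since $\|D_{11}D_{11}^\top-I\|=\zeta_1^2$, it follows that $\|PP^\top-I\|+\|Q\|\le C\varepsilon/\eta$. Finally,
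$$\|\Sigma-\Sigma_\star\|\le\Lambda\|PP^\top-I\|,\qquad\|A-A_\star\|\le\Lambda\|Q\| .\qquad∎$$

## Appendix C. Proofs of the Lower Bounds

**Proof of Proposition 6.** Consider laws $\mathbb P_\Delta$ indexed by symmetric matrices with $\|\Delta\|\le r\le1/2$, such that $\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_0)\le b\|\Delta\|_F^2$. Suppose an estimator has error less than $r/4$ with probability greater than $1-\delta$ for every $\Delta$.

The Bretagnolle–Huber inequality, applied to $0$ and $re_1e_1^\top$, gives $br^2\ge\log(1/(4\delta))$. By a volume argument, the index set contains $2^{d(d+1)/2}$ points that are $r/2$-separated. Fano's inequality then gives
$$br^2d\ge\Big(\frac78\cdot\frac{d(d+1)}2-1\Big)\log2 .$$
Together these imply $br^2\ge c_2s$ for an absolute constant $c_2>0$.

Let $\phi_0=\frac12\mathcal N(0,\frac12I)+\frac12\mathcal N(0,\frac32I)$. By Example 2, $\gamma(\phi_0)$ is a positive absolute constant. Assume $\gamma\le\gamma(\phi_0)/2$. In the three families below, we bound the divergence by revealing the mixture labels, which makes the transitions Gaussian.

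1. Take $A_\star=\Delta$, $\Sigma_\star=I$ and base law $\phi_0$. Since $\mathbb Ex_tx_t^\top\preceq\frac43I$, we may take $b=2N$. Choosing $r=c\sqrt{s/N}$ proves the bound for $A_\star$.
2. Take $A_\star=0$, $\Sigma_\star=I+\Delta$ and base law $\phi_0$. We may take $b=N$, which gives the term $\sqrt{s/N}$ for $\Sigma_\star$.
3. Take $A_\star=0$ and $r=1/2$. Let the noise $\Sigma_\star^{1/2}w$ have law $(1-p)\phi_0+p\,\mathcal N(0,p^{-2/q}(I+\Delta))$, with $p=c_2s/N$. We may take $b=Np$, so $br^2<c_2s$. Since $\Sigma_\star=(1-p)I+p^{1-2/q}(I+\Delta)$, this gives the term $(s/N)^{1-2/q}$.

It remains to check the assumptions for the third family. For small $p$, we have $I/2\preceq\Sigma_\star\preceq2I$. Assumption 1 holds with $K=3$, taking $\xi^2=3$ on the first component and $\xi^2=3p^{-2/q}$ on the second.

As $p\to0$, the characteristic function of the base law and its gradient converge to those of $\phi_0$ on the unit ball, uniformly in $d$ and $\Delta$. Assumption 3 therefore holds when $N\ge Cs$. ∎

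**Proof of Proposition 7.** Rotate coordinates so that the Gaussian factor is the first coordinate, and take $x_0=Re_2$. In the first model, $A=\mathrm{diag}(2,2,0,\dots,0)$ and $\Sigma=I$. In the second, replace the first row of $A$ by $(1/2,\beta/(2R),0,\dots,0)$ with an independent $\beta\sim\mathcal N(0,3)$, and set $\Sigma_{11}=1/4$.

Coordinates $2,\dots,d$ have the same law in both models, and $x_{t,2}/R\to2^t$ as $R\to\infty$. Condition on these coordinates, and let $y_t$ be the first coordinate.

In the second model, the vector $(2y_{t+1}-y_t)_{t<N}$ is centered Gaussian. Its covariance tends to $I+3bb^\top$, where $b_t=2^t$. The inverse of this limit is $I-3\cdot4^{-N}bb^\top$. Since $\sum_t2^t(2y_{t+1}-y_t)=2^Ny_N$, the limiting density of $y$ has quadratic form
$$\sum_{t<N}(2y_{t+1}-y_t)^2-3y_N^2=\sum_{t<N}(y_{t+1}-2y_t)^2 .$$
This is the quadratic form of the first model. Hence the total variation distance between the two trajectory laws tends to zero.

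The second parameter lies in $\Theta$ with probability tending to one. The two values of $A_{11}$ differ by $3/2$, so the two-point testing bound proves the claim for large $R$. ∎

## Appendix D. Technical Tools

**Quadratic Forms.** A random vector $X$ is $b$-sub-Gaussian if $\mathbb Ee^{u^\top X}\le e^{b^2\|u\|^2/2}$ for all $u$.

**Lemma 8.** Let $X$ be the concatenation of independent 1-sub-Gaussian vectors. Let $L$ and $W$ be deterministic matrices, where $W$ has zero diagonal blocks. For $t\ge1$, with probability at least $1-3e^{-t}$,
$$\|LX\|^2\le C(\|L\|_F^2+t\|L\|^2),\qquad|X^\top WX|\le C(\sqrt t\,\|W\|_F+t\|W\|).$$

*Proof.* The first bound follows from the main theorem of [20]. For the second, we use the decoupling argument of [21]. Let $\mathcal I$ be a uniformly random set of blocks. Then
$$X^\top WX=4\,\mathbb E_{\mathcal I}\big[X_{\mathcal I}^\top W_{\mathcal I,\mathcal I^c}X_{\mathcal I^c}\big].$$
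Apply Jensen's inequality, and then the sub-Gaussian bound to each of the two independent factors. For independent standard Gaussian vectors $g,g'$ and $|\lambda|\le1/(8\|W\|)$, this gives
$$\mathbb Ee^{\lambda X^\top WX}\le\mathbb Ee^{4\lambda g^\top W_{\mathcal I,\mathcal I^c}g'}\le e^{16\lambda^2\|W\|_F^2}.$$
Chernoff's bound finishes the proof. ∎

**Lipschitz Processes on a Subspace.**

**Lemma 9.** Let $f_i$ be independent centered variables with $|f_i|\le2$. Let $G:\mathbb R\to\mathbb C$ be 2-Lipschitz with $G(0)=0$, and let $\mathcal S$ be a deterministic subspace. For $r>0$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_{b\in\mathcal S,\ \|b\|\le r}\Big|\sum_if_iG(b_i)\Big|\le Cr\sqrt{\dim\mathcal S+t}.$$

*Proof.* By Hoeffding's inequality, the real and imaginary parts of the process have sub-Gaussian increments in the Euclidean metric. Apply the tail form of Dudley's inequality [22, Theorem 8.1.6]. ∎

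**Sign Patterns.** The following form of Warren's theorem is stated in [23].

**Lemma 10.** Consider $p$ real polynomials of degree at most two in $r\le p$ variables. They realize at most $(16ep/r)^r$ sign vectors in $\{-,0,+\}^p$.
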